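# A Local Criterion for Product Identities in Discrete Modular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain graph model can be read as a combination of contributions from experts with disjoint areas of competence. We study such combinations for finite-valued variables. Each expert may supply any class of non-negative tables that is closed under independent products and under recoding of the variables outside the expert's area. Numbers of values are not bounded, zeros are allowed, and the areas need not be ordered. We show that two products of marginal probabilities are equal throughout the combined model iff, after merging indices that are forced to agree, their summation indices can be matched so that the equality falls apart into one valid equality for each expert.

It follows that a moralization criterion is sound and complete for conditional independence in every such model. For the strictly positive distributions of a chain graph, the criterion for product identities is purely graphical. In that case every valid ratio-of-marginals formula is generated by the conditional independences represented in the graph.

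## 1 INTRODUCTION

A separation criterion is *complete* if it finds every conditional independence shared by the distributions of a model. Completeness has been proved for one class of graphs at a time. Geiger and Pearl (1990) treated Bayesian networks, Geiger, Verma and Pearl (1990) added deterministic nodes, and Studený and Bouckaert (1998) treated chain graphs; see also (Peña 2009). Later results concern an alternative reading of chain graphs (Levitz et al. 2001), ancestral graphs (Richardson and Spirtes 2002), and directed graphs with cycles (Ferradini et al. 2025). Each of these proofs uses an explicit description of the admissible factors.

Studený (1998) explained the factorization formula for chain graphs in terms of experts. Each expert is responsible for one block of variables and describes, by an undirected graph, its conditional distribution given earlier blocks. For chain graphs equivalent to Bayesian networks, he also wrote the joint distribution as a ratio of products of marginals. This suggests three questions.

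1. An expert may know things that no graph expresses, and we may have no description of the tables the expert admits. Is there still a complete separation criterion?

2. Conditional independences and ratio-of-marginals formulas are both equalities between products of marginal probabilities. Which equalities of this kind hold in a model? Can combining the experts produce one by an unforeseen cancellation?

3. Do the answers depend on the ordering of the blocks, or on positivity?

We answer these questions under two closure assumptions on each expert's class of tables. Section 2 fixes the terminology. Section 3 introduces such classes, called *modules*. Section 4 contains the main result, Theorem 4.1: a product identity holds in the combined model only if it holds term by term and module by module. Neither ordering nor positivity is needed. Section 5 derives a complete separation criterion. Section 6 describes all product identities of the strictly positive distributions of a chain graph.

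The closest earlier results on the first question are the completeness theorems above. On the second, Geiger, Meek and Sturmfels (2006) studied binomial equations for the joint probabilities of a Markov network, where no summation occurs. Studený (2005) studied the product formulas induced by structural imsets, which are built from conditional independences to begin with. Evans (2018) determined the equality constraints on margins of discrete Bayesian networks. The division of competence is essential to our setting: if two experts each give a Bayesian network over the same variables, their joint consequences are undecidable (Li 2024).

Several tools are borrowed. Products of distributions were used in completeness proofs by Geiger and Pearl (1993). The merging procedure of Section 4.1 is a form of the database chase (Maier et al. 1979). The conclusion that equal sums agree up to renaming of indices is in the spirit of the theorem of Lovász (1967) on homomorphism counts. The difficulty here is that table entries cannot be varied freely.

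## 2 BASIC CONCEPTS

Let $N$ be a non-empty finite set of variables. Unions of sets of variables are sometimes written by juxtaposition.

### 2.1 GRAPHS

A *chain graph* $G$ over $N$ has lines and arrows. Its *components* are the connectivity components formed by the lines, and they can be ordered so that every arrow points from an earlier component to a later one. For a component $C$, let $pa(C)$ be the set of nodes sending an arrow into $C$. The *closure graph* $H(C)$ is the undirected graph over $C\cup pa(C)$ obtained from $G$ by forgetting directions and joining all pairs in $pa(C)$. A *clique* is a maximal complete set.

The set $an(V)$ consists of $V$ and all nodes from which $V$ can be reached along lines and forward arrows. It is a union of components. Its *moral graph* is the union of the graphs $H(C)$ with $C\subset an(V)$. A triplet $\langle A,B|Z\rangle$ consists of disjoint sets with $A,B\neq\emptyset$. It is *represented* in $G$ if $Z$ separates $A$ from $B$ in the moral graph of $an(ABZ)$.

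### 2.2 PROBABILITY

A *frame* $\mathbf X$ assigns a non-empty finite set $\mathbf X_v$ to each $v\in N$, and $\mathbf X_V=\prod_{v\in V}\mathbf X_v$. A *table* is a non-negative function on $\mathbf X_N$. Its *marginal* $P^V$ is obtained by summing out the variables outside $V$. Thus $P^\emptyset$ is the total mass, and a *distribution* is a table of mass one. The *product* of a table $P$ on $\mathbf X$ and a table $Q$ on $\mathbf Y$ is the table $(P\otimes Q)(x,y)=P(x)Q(y)$ on the frame $(\mathbf X_v\times\mathbf Y_v)_{v\in N}$.

A *label* of a variable is a formal name for one of its values. A *product identity* is an expression

$$\prod_{j\in L}P^{V_j}(\ell^j)=\prod_{j\in R}P^{V_j}(\ell^j),\tag{1}$$

where $L,R$ are disjoint index sets with $|L|=|R|\ge1$, and $\ell^j$ consists of one label for each variable in $V_j\subset N$. A table *satisfies* (1) if equality holds for every assignment of values to the labels. Different labels may receive the same value. Satisfaction is unaffected by normalization. For distributions, $|L|=|R|$ can always be arranged by adding factors $P^\emptyset$.

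For example, the conditional independence $A\perp\!\!\!\perp B\mid Z$ is the identity

$$P^V(a,b,z)\,P^V(a',b',z)=P^V(a,b',z)\,P^V(a',b,z),\qquad V=ABZ.\tag{2}$$

Ratio-of-marginals formulas are identities with one label per variable. The vanishing of a log-linear interaction in a marginal is also a product identity, as is the equality of a marginal and a conditional odds ratio.

### 2.3 MULTIPLICATIVE FUNCTIONS

Let $\Omega$ carry a binary operation $\otimes$. A real function $f$ on $\Omega$ is *multiplicative* if $f(\omega\otimes\omega')=f(\omega)f(\omega')$. We recall the lemma of Dedekind and Artin.

LEMMA 2.1 *Distinct multiplicative functions, none identically zero, are linearly independent.*

**Proof:** Take a shortest non-trivial relation $\sum_{i=1}^k c_if_i=0$. Then $k\ge2$. Choose $\omega_0$ with $f_1(\omega_0)\ne f_k(\omega_0)$. Evaluating at $\omega_0\otimes\omega$ and subtracting gives $\sum_{i<k}c_i(f_i(\omega_0)-f_k(\omega_0))f_i=0$, a shorter non-trivial relation. □

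## 3 MODULAR MODELS

This section defines what an expert may supply and determines which variables matter for a given marginal.

### 3.1 MODULES

Let $C\subset N$, possibly empty. Call the variables in $C$ *outputs* and the others *inputs*. A *module* with *area* $C$ is a class $\mathcal M$ of tables, on varying frames, which has a non-zero member and satisfies two conditions.

**(M1)** If $\psi,\varphi\in\mathcal M$, then $\psi\otimes\varphi\in\mathcal M$.

**(M2)** If $\psi\in\mathcal M$ has frame $\mathbf X$ and $f_v:\mathbf X'_v\to\mathbf X_v$, $v\notin C$, are arbitrary maps, then the table $\psi(x_C,(f_v(x'_v))_{v\notin C})$ belongs to $\mathcal M$.

So two admissible mechanisms may be run side by side, and the expert has no say in how outside variables are coded. We call the operation in (M2) *recoding*. It includes freezing an input at one value.

A *modular model* is a list of modules $\mathcal M_1,\dots,\mathcal M_n$ whose areas $C_1,\dots,C_n$ are pairwise disjoint and cover $N$. A *system* is a choice of tables $\psi_t\in\mathcal M_t$ on a common frame, and its *joint table* is $P=\prod_t\psi_t$. The *distributions of the model* are the normalized non-zero joint tables. At least one exists: take a non-zero member of each module and freeze its inputs at a point where it is positive. Systems can be multiplied module by module. A product identity is *valid* if every joint table satisfies it.

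EXAMPLE 3.1 A *kernel* is a table whose sum over the outputs is identically one. The following classes are modules.

(a) All kernels depending only on a prescribed set of inputs; also the strictly positive ones, or the deterministic ones.

(b) With empty area, all strictly positive functions of $x_K$, for a prescribed set $K$.

(c) All strictly positive kernels obeying any list of statements of the following form: the conditional distribution of some outputs, given some other outputs and the inputs, does not depend on certain of its conditioning arguments. Hence the strictly positive versions of all four types of chain graph model in (Drton 2009) are modular.

(d) All kernels produced by a fixed inner Bayesian network with hidden variables of unrestricted finite size.

(e) The closure under (M1) and (M2) of any non-zero table.

Fixed numbers of values, and parameters shared between experts, fall outside the definition.

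### 3.2 RELEVANT VARIABLES

For $\psi\in\mathcal M_t$ and $T\subset C_t$, let $\psi^{(T)}$ be obtained by summing out $C_t\setminus T$. Let $pa_t(T)$ be the set of inputs on which $\psi^{(T)}$ depends for at least one $\psi\in\mathcal M_t$. This set is monotone in $T$.

Given $V\subset N$, start with $S=N$. As long as some $v\in S\setminus V$ lies in none of the sets $pa_t(S\cap C_t)$, delete it from $S$. The final set $S(V)$ is the set of variables *relevant* to $V$. By monotonicity it is the largest $S\supset V$ with $S\setminus V\subset\bigcup_t pa_t(S\cap C_t)$, so the order of deletions is immaterial.

LEMMA 3.1 *For $S=S(V)$ we have $pa_t(S\cap C_t)\subset S$ for all $t$, and every system satisfies*

$$P^S=\prod_t\psi_t^{(S\cap C_t)}.$$

**Proof:** Both claims hold for $S=N$. When $v$ is deleted, it lies in no set $pa_t(S\cap C_t)$, and these sets can only shrink. Only the factor whose area contains $v$ can depend on $x_v$, so summing over $x_v$ preserves the formula. □

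The next lemma shows that a signal entering at a relevant variable can be felt in $V$, even if the modules feed each other cyclically.

LEMMA 3.2 *Let $v\in S(V)\setminus V$. There are a frame $\mathbf Y$, an index $s$ with $v\notin C_s$, and tables $\varphi_t\in\mathcal M_t$ with the following properties. All of them have frame $\mathbf Y$, except that $\varphi_s$ has the value set $\{0,1\}\times\mathbf Y_v$ at $v$. The joint tables $P_0,P_1$ obtained by fixing the additional bit satisfy $P_0^V\ne P_1^V$.*

**Proof:** Put $S=S(V)$ and $U=S\setminus V$. In this proof a bar over a member of $\mathcal M_t$ means that $C_t\setminus S$ has been summed out.

For each $u\in U$ choose $t(u)$ with $u\in pa_{t(u)}(S\cap C_{t(u)})$. By recoding we obtain $\kappa_u\in\mathcal M_{t(u)}$, whose only non-trivial input is a bit at $u$, and a configuration $y^u$ of $S\cap C_{t(u)}$, such that

$$d_u=\bar\kappa_u(y^u\,|\,1)-\bar\kappa_u(y^u\,|\,0)\neq0 .$$

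For each $t$ choose also $\mu_t\in\mathcal M_t$ with frozen inputs and a configuration $y^t$ with $\bar\mu_t(y^t)>0$.

For each $t$ form the product of $\mu_t$ and all $\kappa_u$ with $t(u)=t$. The output sets of these products define $\mathbf Y$, and the chosen configurations combine into $y^*\in\mathbf Y_S$. For $J\subset U$, recode the inputs so that $\kappa_u$ receives the bit 1 iff $u\in J$ and $y_u=y^*_u$. This gives a system on $\mathbf Y$ with joint table $P_J$. By Lemma 3.1,

$$\sum_{J\subset U}(-1)^{|U\setminus J|}P_J^V(y^*_V)=\sum_{y_U}\ \prod_t\bar\mu_t\ \prod_{u\in U}\Bigl(\bar\kappa_u(\,\cdot\,|\,\mathbf 1[y_u=y_u^*])-\bar\kappa_u(\,\cdot\,|\,0)\Bigr),$$

where the output arguments are read from $(y_V^*,y_U)$. Only $y_U=y_U^*$ contributes, so the sum equals $\prod_t\bar\mu_t(y^t)\prod_u d_u\ne0$. Hence $P_J^V\neq P_{J\cup\{v\}}^V$ for some $J\not\ni v$. Take $s=t(v)$ and let the additional bit say whether $v$ is added to $J$. □

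## 4 PRODUCT IDENTITIES

Fix a modular model and an identity (1), and write $S_j=S(V_j)$.

### 4.1 MATCHINGS

Expand each $P^{V_j}$ as a sum of values of $P^{S_j}$, with a separate *summation index* for each pair $(j,v)$, $v\in S_j\setminus V_j$. The *left symbols* are all labels of (1) together with the indices having $j\in L$. A *left term* $\alpha$ assigns values to the left symbols. It determines a configuration $\alpha^j$ of $S_j$ for each $j\in L$. For $\psi\in\mathcal M_t$ and a term with values in the frame of $\psi$, put

$$L_t(\psi,\alpha)=\prod_{j\in L}\psi^{(S_j\cap C_t)}(\alpha^j).$$

In a system, the *weight* of $\alpha$ is

$$w(\alpha)=\prod_{j\in L}P^{S_j}(\alpha^j)=\prod_tL_t(\psi_t,\alpha).$$

The left side of (1) is the total weight of the left terms with the given values of the labels. Right symbols, right terms and $R_t$ are defined in the same way.

Zeros may force symbols to agree. To find these symbols, begin with each left symbol in a class of its own and apply the following rule as long as possible.

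**Merging rule.** Merge two classes belonging to the same variable of $C_t$ if they receive the same value whenever $\psi\in\mathcal M_t$, $\alpha$ is constant on the current classes, and $L_t(\psi,\alpha)>0$.

Each application consults one module. The resulting classes are the *left classes*, and *right classes* are defined likewise. A class is *hidden* if it contains no label. A term is *separating* if it is constant on classes and gives different values to different classes of the same variable. If every module has a strictly positive member on every frame, nothing is merged.

LEMMA 4.1 *On either side:*

*(i) every term of positive weight is constant on classes;*

*(ii) some system has a separating term of positive weight.*

**Proof:** Part (i) follows by induction on the merges.

For (ii), fix $t$ and consider pairs $(\psi,\zeta)$ with $\psi\in\mathcal M_t$, $\zeta$ constant on classes, and $L_t(\psi,\zeta)>0$. One such pair is obtained by reading all values from a single point where $\psi>0$. Since the rule no longer applies, any two classes of a variable in $C_t$ are distinguished by some such pair. A product of finitely many pairs gives a pair $(\psi_t,\zeta_t)$ that distinguishes all of them.

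For $v\in C_t$, let $\mathbf X_v$ be the output set of $\psi_t$ at $v$, and let $\alpha$ agree with $\zeta_t$ on the symbols of $v$. Then $\alpha$ is separating. We can therefore recode each input $v$ of each $\psi_t$ by a map sending $\alpha(\lambda)$ to $\zeta_t(\lambda)$ for every class $\lambda$ of $v$. In the resulting system, $w(\alpha)=\prod_tL_t(\psi_t,\zeta_t)>0$. □

In particular, the classes do not depend on the order of the merges.

Suppose that the left and right classes induce the same partition of the labels. A *matching* then consists of a bijection, for each variable, between its hidden left classes and its hidden right classes. If the two partitions differ, there is no matching. A matching identifies all left classes with right classes, those containing labels being identified through their labels. It gives each module a *local identity*

$$L_t(\psi,\zeta)=R_t(\psi,\zeta).\tag{3}$$

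We call (3) valid if it holds for all $\psi\in\mathcal M_t$ and all assignments $\zeta$ of values to the identified classes.

THEOREM 4.1 *A product identity is valid in a modular model iff it has a matching for which the local identity of every module is valid.*

EXAMPLE 4.1 Consider strictly positive Markov networks on the cycle $a-p-b-q-c-r-a$. Each edge has a module as in Example 3.1(b), and each node is the area of a module of positive functions of that node alone. Give each of $a,b,c$ the labels 0 and 1, and write $p_{ijk}$ for $P^{\{a,b,c\}}(i,j,k)$. Then

$$p_{000}\,p_{011}\,p_{101}\,p_{110}=p_{001}\,p_{010}\,p_{100}\,p_{111}$$

is valid, although no conditional independence among $a,b,c$ is. The index of the node $p$ in a left factor is matched with its index in the right factor having the same labels at $a$ and $b$. The nodes $q$ and $r$ are treated analogously. Thus different variables may pair the factors differently.

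### 4.2 PROOF OF THE CRITERION

**Sufficiency.** If the values of the labels are not constant on classes, both sides of (1) vanish by Lemma 4.1(i). Otherwise the two sides are the sums of $\prod_tL_t$ and of $\prod_tR_t$ over the values of the hidden classes. By (3) they agree term by term.

**Necessity.** Let (1) be valid. Take a system with a separating left term of positive weight. By validity, some right term with the same values of the labels has positive weight. So labels merged on the right are merged on the left. The converse follows by symmetry, and the two partitions of the labels agree.

A *separating pair* $\tau$ consists of a system and a separating left term $\alpha$, of any weight. Steps 1–3 reduce (1) to an equation involving only rearrangements of $\alpha$. Step 4 selects one rearrangement, and Step 5 isolates the modules.

**Step 1: reweighting the terms.** Fix a separating pair, with frame $\mathbf X$ and joint table $P$. Below we consider only terms that agree with $\alpha$ on the labels.

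An *overlay* $\omega$ over $\mathbf X$ consists of:

- a frame $\mathbf Y$;
- tables $\varphi_t\in\mathcal M_t$ with output sets $\mathbf Y_v$ and input sets $\mathbf X_v\times\mathbf Y_v$;
- an assignment $\eta$ of values in $\mathbf Y$ to the labels.

Put $Q(y\,\|\,x)=\prod_t\varphi_t$. For fixed $x$ this is the joint table of a system on $\mathbf Y$. By Lemma 3.1, its marginal $Q^V(\,\cdot\,\|\,x)$ depends on $x$ only through $x_{S(V)}$.

By (M1) and (M2), $P(x)Q(y\,\|\,x)$ is also a joint table. With $S=S(V)$, its marginal for $V$ is

$$\sum_{x_{S\setminus V}}P^S(x_S)\,Q^V(y_V\,\|\,x_S).$$

Apply (1) to this joint table, giving the labels the values $(\alpha,\eta)$. We obtain

$$\sum_{\gamma\text{ left}}w(\gamma)\chi_\gamma(\omega)=\sum_{\gamma\text{ right}}w(\gamma)\chi_\gamma(\omega),\qquad \chi_\gamma(\omega)=\prod_jQ^{V_j}\bigl(\eta(\ell^j)\,\|\,\gamma^j\bigr),$$

where $j$ runs over the side of $\gamma$.

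Two overlays can be multiplied, both reading the same $x$, and each $\chi_\gamma$ is multiplicative. None is identically zero: use a system with non-zero joint table that ignores $x$, and read $\eta$ from one point of its support. Write $\gamma\approx\alpha$ if $\chi_\gamma=\chi_\alpha$. Lemma 2.1 gives

$$\sum_{\gamma\text{ left},\ \gamma\approx\alpha}w(\gamma)=\sum_{\gamma\text{ right},\ \gamma\approx\alpha}w(\gamma).\tag{4}$$

**Step 2: hidden values cannot disappear.** Let $c$ be the value that $\alpha$ gives to a hidden class of a variable $v$. We claim that every $\gamma\approx\alpha$ has $\gamma^j_v=c$ for some $j$ with $v\in S_j$.

Let $I=\{j\in L: v\in S_j,\ \alpha^j_v=c\}$ and choose $i\in I$. Then $v\in S_i\setminus V_i$, so Lemma 3.2 supplies $P_0,P_1$ with $P_0^{V_i}\ne P_1^{V_i}$. Name them so that the mass of $P_0$ is at least that of $P_1$. There is a point $y$ with

$$P_0(y)>0,\qquad\prod_{j\in I}P_1^{V_j}(y_{V_j})\ne\prod_{j\in I}P_0^{V_j}(y_{V_j}).\tag{5}$$

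Indeed, suppose the two products agree on the support of $P_0$. Let $z$ run over the support of $P_0^{V_j}$. From $\log r\le r-1$ we get

$$0=\sum_{j\in I}\sum_zP_0^{V_j}(z)\log\frac{P_1^{V_j}(z)}{P_0^{V_j}(z)}\le\sum_{j\in I}\sum_z\bigl(P_1^{V_j}(z)-P_0^{V_j}(z)\bigr)\le0 .$$

Equality forces $P_1^{V_i}=P_0^{V_i}$ on the support of the latter. By comparison of the masses they then agree everywhere, a contradiction.

Now take the overlay $\omega$ that feeds the bit $\mathbf 1[x_v=c]$ to the table $\varphi_s$ of Lemma 3.2 and reads $\eta$ from the point $y$. If $v\notin S_j$, then $P_0^{V_j}=P_1^{V_j}$ by Lemma 3.1. Hence, by (5),

$$\chi_\alpha(\omega)=\prod_{j\in I}P_1^{V_j}(y_{V_j})\prod_{j\in L\setminus I}P_0^{V_j}(y_{V_j})\ \ne\ \prod_{j\in L}P_0^{V_j}(y_{V_j})=\prod_{j\in R}P_0^{V_j}(y_{V_j}).$$

The last equality is (1) for $P_0$. If $\gamma$ does not use the value $c$ at $v$, then $\chi_\gamma(\omega)$ is one of the last two products. This proves the claim.

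**Step 3: only rearrangements remain.** Let $n_L(v)$ and $n_R(v)$ be the numbers of hidden left and right classes of $v$. Suppose $\gamma\approx\alpha$ has positive weight. It is constant on classes, and its classes containing labels carry the values that $\alpha$ gives to those labels. By Step 2, its hidden classes of $v$ must therefore carry all $n_L(v)$ values that $\alpha$ gives to hidden classes of $v$.

By Lemma 4.1(ii) we may choose a separating pair with $w(\alpha)>0$. Then (4) provides such a $\gamma$ on the right, so $n_R(v)\ge n_L(v)$. By symmetry, $n_R(v)=n_L(v)$.

Call $\rho$ a *rearrangement* if it is a matching, or if it permutes the hidden left classes of each variable. Transferring the values of $\alpha$ along $\rho$ gives a term $\alpha\rho$, on the right or on the left respectively. Distinct rearrangements give distinct terms. We have shown that, for every separating pair, every $\gamma\approx\alpha$ of positive weight has the form $\alpha\rho$.

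Whether $\alpha\rho\approx\alpha$ does not depend on the separating pair. To see this, let $\alpha'$ be a separating term on a frame $\mathbf X'$. Choose maps $\mathbf X'_v\to\mathbf X_v$ sending $\alpha'(\lambda)$ to $\alpha(\lambda)$ for all classes $\lambda$. Recoding turns any overlay $\omega$ over $\mathbf X$ into an overlay $\omega'$ over $\mathbf X'$ with $\chi_{\alpha'\rho}(\omega')=\chi_{\alpha\rho}(\omega)$ for all $\rho$. Thus $\alpha'\rho\approx\alpha'$ implies $\alpha\rho\approx\alpha$, and the roles can be reversed.

Write $w_\rho(\tau)=w(\alpha\rho)$. Then (4) says that there are a fixed set $\Pi$ of permutations, containing the identity, and a fixed set $\Sigma$ of matchings such that

$$\sum_{\rho\in\Pi}w_\rho(\tau)=\sum_{\sigma\in\Sigma}w_\sigma(\tau)\quad\text{for all separating pairs }\tau.\tag{6}$$

**Step 4: one matching suffices.** The product of two separating pairs is a separating pair, and every $w_\rho$ is multiplicative. The function $w_{\rm id}$ is not identically zero. Lemma 2.1 applied to (6) yields a matching $\sigma$ with $w_{\rm id}=w_\sigma$.

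**Step 5: one module at a time.** Fix a separating pair $\tau$ with $w_{\rm id}(\tau)>0$. Take any $t$, any $\varphi\in\mathcal M_t$, and any assignment $\zeta$ of values in the frame of $\varphi$ to the classes identified by $\sigma$.

Replace $\psi_t$ by $\psi_t\otimes\varphi$, and recode its input $v$ by $x_v\mapsto(x_v,f_v(x_v))$, where $f_v(\alpha(\lambda))=\zeta(\lambda)$ for each class $\lambda$ of $v$. Let the other modules read only the first coordinate of the variables in $C_t$. Give the classes of those variables the values $(\alpha,\zeta)$. This is a separating pair $\tau'$, and

$$w_{\rm id}(\tau')=w_{\rm id}(\tau)\,L_t(\varphi,\zeta),\qquad w_\sigma(\tau')=w_\sigma(\tau)\,R_t(\varphi,\zeta).$$

Since $w_{\rm id}=w_\sigma$ and $w_{\rm id}(\tau)>0$, equality (3) follows. □

### 4.3 POLYNOMIAL IDENTITIES

Allowing sums of products gives nothing further. A *polynomial identity* states that a fixed real polynomial in finitely many expressions $P^V(\ell)$ vanishes for all values of the labels.

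COROLLARY 4.1 *A polynomial identity holds for all distributions of a modular model iff, with $P^\emptyset=1$, it is a linear combination of valid product identities.*

**Proof:** Each monomial is a non-zero multiplicative function of the pair formed by a distribution and an assignment of values to the labels. By Lemma 2.1, the polynomial vanishes iff the coefficients sum to zero within each group of monomials defining the same function. Two monomials in one group form a valid product identity. □

## 5 SEPARATION CRITERION

For the identity (2), the search for a matching becomes a connectivity problem. Given a modular model and a triplet $\langle A,B|Z\rangle$, proceed as follows.

**Relevance.** Put $S=S(ABZ)$, $T_t=S\cap C_t$ and $W_t=T_t\cup pa_t(T_t)$. Regard $\psi^{(T_t)}$ as a function of the variables in $W_t$.

**Determination.** Start with $D=Z$. Add $v\in T_t$ to $D$ if, for every $\psi\in\mathcal M_t$, any two points in the support of $\psi^{(T_t)}$ that agree on $D\cap W_t$ agree at $v$. Repeat as long as possible.

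**Moralization.** Say that $F\subset W_t\setminus D$ *splits* the module $\mathcal M_t$ if

$$\psi^{(T_t)}(x)\,\psi^{(T_t)}(y)=\psi^{(T_t)}(y_F,x_{W_t\setminus F})\,\psi^{(T_t)}(x_F,y_{W_t\setminus F})$$

for all $\psi\in\mathcal M_t$ and all $x,y$ agreeing on $D\cap W_t$. This means that $F$ is independent of its complement in every normalized non-zero slice obtained by fixing the values on $D\cap W_t$. If two sets have this property, the four parts they determine are mutually independent. So the splitting sets form a Boolean algebra. Call its atoms the *cells* of the module. Form the undirected graph over $S\setminus D$ in which two variables are adjacent if they share a cell of some module.

The triplet is *separated* if this graph has no path from $A\setminus D$ to $B\setminus D$.

THEOREM 5.1 *In a modular model, $A\perp\!\!\!\perp B\mid Z$ holds for all distributions iff $\langle A,B|Z\rangle$ is separated. Moreover, some distribution of the model satisfies exactly the separated statements.*

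**Proof:** On either side of (2), a variable in $Z$ has one symbol, and a variable in $S\setminus Z$ has two, one in each factor. The merging rule is therefore the rule defining $D$, on both sides.

A matching is described by the set $F$ of those $v\in S\setminus D$ for which the first right factor receives the class used by the second left factor. The possible sets are exactly those with $B\setminus D\subset F\subset S\setminus(A\cup D)$. The local identity of $\mathcal M_t$ says that $F\cap W_t$ splits it. Hence all local identities are valid iff $F$ is a union of connectivity components of the graph. Such an $F$ exists iff the triplet is separated, and Theorem 4.1 gives the first claim.

If $P$ violates (2), so does $P\otimes Q$ for every non-zero $Q$: read all second coordinates from one point in the support of $Q$. Multiplying one counterexample for each non-separated triplet gives the second claim. □

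For unrestricted kernels on an acyclic directed graph, this is the moralization criterion of Lauritzen et al. (1990). Deterministic kernels give the setting of Geiger, Verma and Pearl (1990). Unrestricted kernels on a directed graph with cycles, but without loops, give the normalized models of Ferradini et al. (2025). The theorem also covers any mixture of these with the other modules of Example 3.1.

EXAMPLE 5.1 One expert states only that $p,q,r$ are pairwise independent. Three others supply arbitrary kernels for $p\to a$, $q\to b$ and $r\to c$. For $\langle a,b|\emptyset\rangle$ the variable $r$ is irrelevant and the first module has cells $\{p\}$ and $\{q\}$, so the triplet is separated. For $\langle a,b|c\rangle$ the set $\{p,q,r\}$ is one cell, as two fair bits and their sum modulo 2 show. This triplet is not separated.

*Remark* Neither closure condition can be omitted from Theorem 4.1. Suppose one expert admits all distributions of $a,b,h$ with $a\perp\!\!\!\perp\{b,h\}$ or $\{a,h\}\perp\!\!\!\perp b$, and another admits all kernels for $h\to c$. Here (M1) fails. The statement $a\perp\!\!\!\perp b\mid c$ always holds, but neither of its two matchings works for all tables. Next, let three experts say that $a$ is an arbitrary random bit string, that $h$ is a uniform one, and that $b$ is their bitwise sum. Here (M2) fails. The statement $a\perp\!\!\!\perp b$ always holds, although the table for $b$ does not split.

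## 6 CHAIN GRAPHS

Let $G$ be a chain graph. For a component $C$, let $\mathcal M_C$ consist of the kernels $\Phi/\Phi^{pa(C)}$, where $\Phi$ is a function of $C\cup pa(C)$ that is a product of strictly positive functions on the cliques of $H(C)$. This is a module with area $C$. Let $\mathcal P(G)$ be the class of distributions of the resulting model, on all finite frames. These are the strictly positive distributions satisfying all conditional independences represented in $G$ (Frydenberg 1990).

### 6.1 CLIQUE MATCHINGS

Consider an identity (1). Extend each $\ell^j$ from $V_j$ to $an(V_j)$ by *fresh* labels, each used exactly once on the left and once on the right. For a component $C$ and a clique $K$ of $H(C)$, each side then has a *list* of the configurations $\ell^j_K$, taken over its factors with $C\subset an(V_j)$. The extension is a *clique matching* if, for all $C$ and $K$, the two lists agree up to order.

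The uniqueness of fresh labels and the agreement of the lists have an immediate consequence.

(∗) *Let factors $j$ and $k$ on opposite sides share a fresh label of a node in $K$. If $j$ contributes to the list for $K$, then so does $k$, and $\ell^j_K=\ell^k_K$.*

THEOREM 6.1 *A product identity holds for all $P\in\mathcal P(G)$ iff it has a clique matching.*

**Proof:** The marginal for $an(V)$ is the product of the kernels of the components in $an(V)$. Each kernel is a product of functions on the cliques of $H(C)$, because $pa(C)$ is complete there. A clique matching thus turns both sides into the same sum over the fresh labels. For the converse we apply Theorem 4.1 twice.

(a) Let $H$ be an undirected graph, and suppose an identity holds for all products $\Phi$ of strictly positive clique functions. These are the joint tables of a modular model. Each clique has the module of Example 3.1(b), and each node is the area of a module of positive functions of that node alone. All nodes are relevant to every set, and nothing is merged. The entries of a clique function are arbitrary positive numbers, so its local identity is valid only if the two lists agree. Theorem 4.1 therefore extends every $\ell^j$ to all nodes of $H$ by fresh labels, each used once on each side, with equal lists on every clique.

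(b) Fix a component $C$. Suppose that two products of factors $\psi^{(T_j)}(\ell^j)$ agree for all $\psi\in\mathcal M_C$. Discard the factors with $T_j=\emptyset$, which equal one. Assume that the others carry labels on $T_j\cup pa(C)$. Substitute

$$\psi^{(T)}=\Phi^{T\cup pa(C)}/\Phi^{pa(C)},$$

clear denominators, and apply (a) to $H(C)$.

In a factor $\Phi^{pa(C)}$ all labels on $C$ are fresh. The set $C$ is connected and every parent has a neighbour in $C$. So by (∗), one factor on the other side has the same labels on all of $C\cup pa(C)$. Its labels on $C$ are fresh, so it too has the form $\Phi^{pa(C)}$. Deleting these pairs, we have extended the original factors to $C\cup pa(C)$, with equal lists on every clique of $H(C)$.

In particular, let $T\ne\emptyset$ and let $\ell,\ell'$ differ at exactly one parent. Then $\psi^{(T)}(\ell)=\psi^{(T)}(\ell')$ is not valid, since the lists would differ on a clique containing that parent. So the inputs on which $\psi^{(T)}$ can depend are exactly $pa(C)$. For $T=\emptyset$ there are none.

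(c) It follows that $S(V)$ contains $pa(C)$ whenever it meets $C$. Also, every node of $S(V)\setminus V$ is a parent of a later component meeting $S(V)$. By induction along the order of the components, $S(V)$ meets exactly the components contained in $an(V)$.

Now apply Theorem 4.1 to the modules $\mathcal M_C$. Nothing is merged, so it supplies fresh labels on the sets $S_j\setminus V_j$ and a valid local identity for each $C$. Part (b) supplies fresh labels on $C\setminus S_j$ for each $C\subset an(V_j)$. These nodes are not parents of any component in $an(V_j)$, so their labels enter no list of another component. Together the labels form a clique matching. □

### 6.2 RATIOS OF MARGINALS

For $V\subset N$, call the connectivity components of $an(V)\setminus V$ in the moral graph of $an(V)$ the *hidden parts* of $V$. For a hidden part $M$, let $bd(M)\subset V$ be its set of neighbours in that graph. Let $\mathcal C(M)$ be the set of components $C\subset an(V)$ for which $C\cup pa(C)$ meets $M$.

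LEMMA 6.1 *A clique matching pairs off the hidden parts of the left factors with those of the right factors. Paired parts are the same set $M$, have the same $\mathcal C(M)$, and carry the same labels on $bd(M)$.*

**Proof:** Let factors $j,k$ share a fresh label of $u$. By (∗), a component $C$ with $u\in C\cup pa(C)$ lies in $an(V_j)$ iff it lies in $an(V_k)$. So $u$ has the same neighbours in the two moral graphs, and they carry the same labels. A neighbour is hidden iff its label is fresh. In that case $j$ and $k$ share its label, and the argument continues from it. □

Let $\delta_V$ be the indicator of $V$ on the power set of $N$. The *semi-elementary imset* of $\langle A,B|Z\rangle$ is $\delta_{ABZ}+\delta_Z-\delta_{AZ}-\delta_{BZ}$ (Studený 2005). It lists the exponents in the formula $P^{ABZ}P^Z/(P^{AZ}P^{BZ})=1$.

THEOREM 6.2 *Let $m$ be an integer function on the subsets of $N$ with $\sum_Vm(V)=0$. The formula*

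$$\prod_{V\subset N}P^V(x_V)^{m(V)}=1$$

*holds for all $P\in\mathcal P(G)$ and all $x$ iff $m$ is an integer combination of semi-elementary imsets of triplets represented in $G$.*

The condition on the sum can always be met by adjusting $m(\emptyset)$.

**Proof:** Sufficiency follows by multiplying integer powers of the formulas for the triplets. For necessity, write $\equiv$ for equality modulo the stated integer combinations. Fix $V$, put $A=an(V)$, and let $M_1,\dots,M_r$ be the hidden parts of $V$. Triplets below with an empty first or second set have zero imset and can be ignored.

The triplets $\langle M_1\cdots M_{i-1},M_i\,|\,A\setminus M_1\cdots M_i\rangle$ are represented. They give

$$\delta_V\equiv\delta_A+\sum_i(\delta_{A\setminus M_i}-\delta_A).$$

For a hidden part $M$ put $A_M=an(\bigcup\mathcal C(M))$. This set contains $M\cup bd(M)$, so $\langle M,A\setminus A_M\,|\,A_M\setminus M\rangle$ is represented. Hence $\delta_{A\setminus M}-\delta_A\equiv\delta_{A_M\setminus M}-\delta_{A_M}$.

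Finally, let $B$ be the union of the components of $A$ preceding a component $C\subset A$. Then $\langle C,B\setminus pa(C)\,|\,pa(C)\rangle$ is represented, and these triplets reduce $\delta_A$ component by component. Altogether,

$$\delta_V\equiv\delta_\emptyset+\sum_{C\subset an(V)}\bigl(\delta_{C\cup pa(C)}-\delta_{pa(C)}\bigr)+\sum_M\bigl(\delta_{A_M\setminus M}-\delta_{A_M}\bigr).\tag{7}$$

Write the formula as a product identity, take a clique matching, and sum (7) over the factors of each side. The multiples of $\delta_\emptyset$ agree because $|L|=|R|$. The terms for each $C$ agree because its lists have equal lengths. The terms for hidden parts agree by Lemma 6.1. Hence $m\equiv0$. □

The same lemma shows how far a marginal can be broken into smaller tables for storage. Let $\mathcal B(V)$ consist of the sets $bd(M)$ for the hidden parts of $V$, and of the cliques of the graphs $H(C)$, $C\subset an(V)$, that lie inside $V$.

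COROLLARY 6.1 *Let $\mathcal A$ be a non-empty class of subsets of $V$. The marginal $P^V$ is a product of functions on the sets of $\mathcal A$ for every $P\in\mathcal P(G)$ iff every set of $\mathcal B(V)$ is contained in a set of $\mathcal A$.*

**Proof:** Summing out each hidden part separately factorizes $P^V$ over $\mathcal B(V)$. Conversely, suppose the factorization over $\mathcal A$ always exists, but $U\in\mathcal B(V)$ lies in no set of $\mathcal A$. Give the variables of $U$ the labels 0 and 1, and every other variable of $V$ one label. Each function in the factorization omits a variable of $U$. So the product of $P^V$ over the configurations with even sum on $U$ equals the product over those with odd sum.

This identity has a clique matching. By the equality of the lists if $U$ is a clique, and by Lemma 6.1 if $U=bd(M)$, an even and an odd configuration agree on $U$. This is impossible. □

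## 7 CONCLUSIONS

Under (M1) and (M2), combining experts with disjoint areas produces a product identity only when its two sides agree term by term and expert by expert (Theorem 4.1). This holds with zeros and with feedback. It also accounts for all polynomial identities in the sense of Section 4.3. Section 5 shows that moralization, applied to the cells of the modules, is complete for every such model. Section 6 gives a graphical description of all product identities of the strictly positive distributions of a chain graph. Their ratio-of-marginals formulas are generated by conditional independences.

The criterion reduces a question about the whole model to finitely many questions about single modules, and for a complicated module these may still be hard. The results do not cover identities special to fixed numbers of values, or constraints involving sums of quotients such as those in (Evans 2018).

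## References

Drton, M. (1009). Discrete chain graph models. *Bernoulli* 15, 736–753.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2623–2656.

Ferradini, C., Gitton, V. and Vilasini, V. (2025). Cyclic functional causal models beyond unique solvability with a graph separation theorem. arXiv:2502.04171.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics* 17, 333–353.

Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. *Annals of Statistics* 34, 1463–1492.

Geiger, D. and Pearl, J. (1990). On the logic of causal models. In *Uncertainty in Artificial Intelligence 4*, North-Holland, 3–14.

Geiger, D. and Pearl, J. (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics* 21, 2001–2021.

Geiger, D., Verma, T. and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks* 20, 507–534.

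Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20, 491–505.

Levitz, M., Perlman, M. D. and Madigan, D. (2001). Separation and completeness properties for AMP chain graph Markov models. *Annals of Statistics* 29, 1751–1784.

Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Lovász, L. (1967). Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 321–328.

Maier, D., Mendelzon, A. O. and Sagiv, Y. (1979). Testing implications of data dependencies. *ACM Transactions on Database Systems* 4, 455–469.

Peña, J. M. (2009). Faithfulness in chain graphs: the discrete case. *International Journal of Approximate Reasoning* 50, 1306–1313.

Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30, 962–1030.

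Studený, M. (1998). Bayesian networks from the point of view of chain graphs. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.7414.

Studený, M. (2005). *Probabilistic Conditional Independence Structures*. Springer.

Studený, M. and Bouckaert, R. R. (1998). On chain graph models for description of conditional independence structures. *Annals of Statistics* 26, 1434–1495.

*Correction: the year of the Drton reference is 2009.*
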